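# THE LOVÁSZ–SCHRIJVER PROCEDURE FINDS THE CUT POLYTOPE IN $n-\Omega(\log n)$ ITERATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laurent [*SIAM J. Optim.,* 12 (2001), pp. 345–375] proved that the Lovász–Schrijver operator $N$, started from the metric polytope, reaches the cut polytope of a graph on $n\ge4$ nodes within $n-4$ iterations, and conjectured that the complete graph needs all of them. We show that $n-c\log n$ iterations suffice for every graph on $n$ nodes, where $c>0$ is a small absolute constant. In particular, the conjecture fails for all sufficiently large $n$. For the complete graph on $n\ge3$ nodes we also show that the stronger operator $N'$ needs exactly $\lceil n/2\rceil-2$ iterations, with or without positive semidefiniteness.

**Key words.** lift-and-project, cut polytope, metric polytope, contraction, rank of an inequality

**AMS subject classifications.** 52B12, 90C22, 90C27

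## 1. Introduction

The procedure of Lovász and Schrijver [9] turns a linear relaxation of a 0–1 polytope into a nested sequence of relaxations ending with the polytope itself. It comes in four versions: the basic operator $N$, an operator $N'$ that uses more multipliers, and their semidefinite variants $N_+$ and $N'_+$. For max-cut on a graph $G$, one starts from the metric polytope $\mathrm{MET}(G)$ and aims at the cut polytope $\mathrm{CUT}(G)$. The number of iterations that an operator $\nu$ takes is the *$\nu$-index* $\eta_\nu(G)$.

Laurent [6] showed that $\eta_N(G)\le k$ whenever all $K_5$-minors of $G$ can be destroyed by contracting $k$ edges. For a graph on $n$ nodes she obtained $\eta_N(G)\le n-4$ when $n\ge4$, and $\eta_{N'}(G)\le n-5$ when $n\ge6$. She verified that $\eta_N(K_n)=n-4$ for $4\le n\le7$ and conjectured equality for all $n\ge4$. The corresponding question for the Lasserre hierarchy has since been answered: $\lceil n/2\rceil$ steps are necessary for $K_n$ [7], and Fawzi, Saunderson, and Parrilo [4] proved that they are sufficient. That hierarchy is the tighter one [8], so its upper bound does not carry over to $N$ or $N_+$. We know of no published improvement on $n-4$ for these two operators.

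Our main result (Theorem 4.3) is that, for an absolute constant $c>0$,
$$\eta_N(G)\le n-c\log_2 n\qquad\text{for every graph }G\text{ on }n\text{ nodes}.$$
The constant is effective but small, so the bound improves on $n-4$ only for very large $n$. We do not claim that $\log n$ is the true order of the saving. For the primed operators and complete graphs we find the exact value (Theorem 4.4):
$$\eta_{N'}(K_n)=\eta_{N'_+}(K_n)=\lceil n/2\rceil-2\qquad(n\ge3).$$

The proof of the main result starts from the contraction rule of [6]: one iteration pays for identifying two nodes, with a sign that we do not control. We stop identifying nodes as soon as the coefficients of the inequality contain a configuration that we call a *ladder*. From a ladder one can reach an inequality that is a sum of two valid inequalities, and their iterations can be carried out simultaneously. Most of the work is to produce a ladder of logarithmic order for arbitrary coefficients and arbitrary signs.

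Section 2 collects the definitions and the facts taken from [6]. Ladders are introduced in section 3, and the two theorems are derived in section 4. The construction of ladders, which is the technical part, is postponed to section 5.

## 2. The Lovász–Schrijver relaxations of the cut polytope

**2.1. Definitions and basic properties.** Let $G=(V,E)$ be a simple graph. The polytope $\mathrm{CUT}(G)$ is the convex hull of the cut vectors $(x_ux_v)_{uv\in E}$, $x\in\{\pm1\}^V$. The polytope $\mathrm{MET}(G)$ consists of the $y\in[-1,1]^E$ with $y(F)-y(C\setminus F)\ge2-|C|$ for every circuit $C$ and every $F\subseteq C$ of odd size.

For a convex set $H\subseteq\mathrm{MET}(G)$, put $\tilde H:=\{\lambda(1,y)\mid y\in H,\ \lambda\ge0\}$. Consider the symmetric matrices $Y$ indexed by $\{0\}\cup E$ with constant diagonal. The set $M(H)$ consists of those with $Y(e_0\pm e_f)\in\tilde H$ for all $f\in E$. The set $M'(H)$ consists of those with $Y\xi\in\tilde H$ for all $\xi$ in the dual cone of $\widetilde{\mathrm{MET}}(G)$. For $G=K_n$, $n\ge3$, this dual cone is generated by the *triangle vectors*
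$$e_0+\sigma e_{uv}+\tau e_{uw}+\sigma\tau e_{vw}\qquad(\sigma,\tau=\pm1).\tag{2.1}$$
Requiring also $Y\succeq0$ gives $M_+(H)$ and $M'_+(H)$. Set $N(H):=\{y\mid(1,y)=Ye_0,\ Y\in M(H)\}$, and define $N',N_+,N'_+$ likewise.

For each of these operators $\nu$, the index $\eta_\nu(G)$ is the least $k$ with $\nu^k(\mathrm{MET}(G))=\mathrm{CUT}(G)$. It is largest for $\nu=N$ and smallest for $\nu=N'_+$. We write $\nu^k(K_n)$ for $\nu^k(\mathrm{MET}(K_n))$. The following facts are known.

- **(F1)** $\eta_\nu(G)=0$ if $G$ has no $K_5$-minor [2].
- **(F2)** If $G'$ arises from $G$ by contracting $k$ edges, then $\eta_\nu(G')\le\eta_\nu(G)\le\eta_\nu(G')+k$. The index of a graph is at most the largest index of its components [6, Theorem 4.14, Propositions 4.16 and 4.17].
- **(F3)** For $\sigma=\pm1$, the points of $\nu^k(K_n)$ with $y_{uv}=\sigma$ are exactly the extensions of the points of $\nu^k(K_n-v)$ by $y_{uv}:=\sigma$ and $y_{vw}:=\sigma y_{uw}$ [6, Proposition 3.3 and Corollary 4.8].
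- **(F4)** An inequality that is valid for both faces $y_{uv}=\pm1$ of $N^k(K_n)$ is valid for $N^{k+1}(K_n)$ [6, Lemma 2.2].
- **(F5)** Every $Y\in M(\mathrm{MET}(K_n))$ satisfies $Y_{uv,uw}=Y_{0,vw}$ for distinct $u,v,w$ [6, Proposition 3.4].

**2.2. Contraction as a game.** A *form* on a node set $V$ is a function
$$q(x)=q_0+\sum_{\{u,v\}\subseteq V}Q(u,v)\,x_ux_v\qquad(x\in\{\pm1\}^V),$$
where the sum is over pairs of distinct nodes. It is nonnegative exactly when $q_0+\sum Q(u,v)y_{uv}\ge0$ is valid for $\mathrm{CUT}(K_V)$. In that case its *rank* $\rho(q)$ is the least $k$ for which this inequality is valid for $N^k(K_V)$. Clearly $\rho(q+q')\le\max(\rho(q),\rho(q'))$. A nonnegative form whose quadratic terms all contain one common node has rank $0$, since then $q_0\ge\sum|Q(u,v)|$.

To *merge $v$ into $u$ with sign $\sigma$* is to substitute $x_v=\sigma x_u$. We regard the resulting node as the formal sum $u+\sigma v$, because
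$$Q(u+\sigma v,w)=Q(u,w)+\sigma Q(v,w).$$
Coefficients between other nodes are unchanged. After any sequence of merges, the current nodes are signed sums of disjoint sets of original nodes, and $Q$ is computed bilinearly.

Consider the game in which a player repeatedly chooses two nodes to be merged and an adversary chooses the sign. An outcome *can be forced* if the player can reach it against every adversary. By (F3) and (F4), $\rho(q)$ is at most one more than the larger rank of the two forms that a merge can produce. Backward induction gives the following.

LEMMA 2.1. *Let $q$ be a nonnegative form on $V$. If one can force a form $q'$ on a node set $V'$ with $\rho(q')\le|V'|-d$, then $\rho(q)\le|V|-d$.*

## 3. Validity via ladders

For a set $W$ of nodes, put $\omega(W):=\sum_{\{w,w'\}\subseteq W}|Q(w,w')|$. A *ladder of order $L$* consists of $3L$ distinct nodes, arranged as pairs $(u_1,v_1),\dots,(u_L,v_L)$ and a set $W$ of size $L$, such that for $a=1,\dots,L$,
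$$|Q(v_a,u_a)|\ \ge\ \sum_{b>a}\bigl(|Q(v_a,u_b)|+|Q(v_a,v_b)|\bigr)+\sum_{w\in W}|Q(v_a,w)|+3\omega(W).\tag{3.1}$$
We show that a ladder of order $12d$ saves $d$ iterations. We need two lemmas.

LEMMA 3.1. *Let $f(x)=\sum_{\{w,w'\}\subseteq W}Q(w,w')x_wx_{w'}+\sum_wc_wx_w+c_0$ be nonnegative on $\{\pm1\}^W$. There is a quadratic polynomial $f'$ with the same quadratic part such that $0\le f'\le\min(f,6\omega(W))$ on $\{\pm1\}^W$.*

*Proof.* Let $r_w:=\sum_{w'\ne w}|Q(w,w')|$, and let $c'_w$ be the point of $[-r_w,r_w]$ nearest to $c_w$. Give $f'$ the linear coefficients $c'_w$, and choose its constant so that $\min f'=0$. As $\sum r_w=2\omega(W)$, we have $\max f'\le2\omega(W)+2\sum r_w=6\omega(W)$.

If $c'_w\ne c_w$, then setting $x_w:=-\operatorname{sign}c_w$ never increases $f'$. Hence some minimizer $x^*$ of $f'$ takes this value at every such $w$. The affine function $f-f'$ is also minimized at $x^*$, where it equals $f(x^*)\ge0$. □

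LEMMA 3.2. *Let $U$ consist of distinct nodes $o,u_1,v_1,\dots,u_{12d},v_{12d}$. For each $a$, let $\tau_a=\pm1$, and let $\phi_a:\{\pm1\}^U\to\{\pm1\}$ depend only on the coordinates $u_b,v_b$ with $b<a$. Let $\mathcal P$ be a set of vectors $p\in\{\pm1\}^U$ with $p_o=1$, none of which satisfies*
$$p_{v_a}=\tau_ap_{u_a}=\phi_a(p)\tag{3.2}$$
*for any $a$. Then, by merges within $U$ that leave $d+1$ nodes, one can force that at most one $p\in\mathcal P$ satisfies all the substituted equations.*

*Proof.* In this proof a node keeps its name when another node is merged into it, and a merge involving $o$ is always into $o$. Call $p\in\mathcal P$ *alive* if it satisfies the equations substituted so far.

We treat the pairs in order, in $d$ phases of twelve pairs. Each phase will leave exactly one of its nodes, and at its end all alive vectors will agree on all pairs treated so far.

Consider one phase. Let $z_0:=o$, and let $z_1,\dots,z_4$ be the nodes of its first two pairs. Let $S$ be the set of vectors $s=(p_{z_0},\dots,p_{z_4})$ with $p$ alive. Then $|S|\le16$, and $S$ can only shrink. The nodes of the other ten pairs will be merged into $z_0,\dots,z_4$. Therefore, when pair $a$ is reached, the value $\phi_a(p)$ of an alive $p$ is a function $\phi(s)$.

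If $|S|\le6$, merge $u_a$ and $v_a$ into $o$. Otherwise the vectors $\phi(s)s$, which are distinct because $s_0=1$, form a subset of $\{\pm1\}^5$ with more than $\binom50+\binom51$ elements. By the Sauer–Shelah lemma [11, 12], they take all four values on some two coordinates $i,k$. Merge $v_a$ into $z_i$ and $u_a$ into $z_k$, and let the signs be $\sigma$ and $\sigma'$. Some $s\in S$ has $\phi(s)s_i=\sigma$ and $\phi(s)s_k=\sigma'\tau_a$. A vector with this $s$ that stayed alive would satisfy (3.2), so $s$ leaves $S$. After the ten pairs, therefore, $|S|\le6$.

To finish the phase, we claim the following for $1\le t\le3$: if $t+2$ of the $z_i$ remain and $|S|\le2t$, then $t$ merges among them can force $|S|\le1$.

We may assume $S\ne\emptyset$. Repeat elements of $S$ to get a list of exactly $2t$ vectors. Take three remaining nodes and count, for each two of them, the vectors of the list in which they differ. The three counts have an even sum, so the count is even for some $z_i,z_k$. If it is $0$ or $2t$, merge all the other remaining nodes with $z_i$. The product of the two nodes left is then constant on $S$, and $|S|\le1$. Otherwise $t\ge2$, and merging $z_i$ with $z_k$ leaves at most $2t-2$ vectors, so the claim follows by induction. □

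PROPOSITION 3.3. *Let $q$ be a nonnegative form on $V$ that has a ladder of order $12d$ and a node $o$ outside the ladder. Then $\rho(q)\le|V|-d$.*

*Proof.* Merge all other nodes outside the ladder into $o$. This preserves (3.1), so by Lemma 2.1 we may assume that $V=U\cup W$, with $U$ as in Lemma 3.2. As $q(-x)=q(x)$, we fix $x_o=1$. Forms then correspond to multilinear polynomials of degree at most two in the other variables. Write $\omega:=\omega(W)$, and let $\mathcal P$ be the set of restrictions to $U$ of the points $x$ with $q(x)<6\omega$.

With the convention $\operatorname{sign}0=1$, put $\tau_a:=\operatorname{sign}Q(v_a,u_a)$ and
$$\phi_a(p):=\operatorname{sign}\Bigl(Q(v_a,o)+\sum_{b<a}\bigl(Q(v_a,u_b)p_{u_b}+Q(v_a,v_b)p_{v_b}\bigr)\Bigr).$$
If the restriction of $x$ satisfies (3.2), then (3.1) gives $x_{v_a}\sum_{z\ne v_a}Q(v_a,z)x_z\ge3\omega$. Changing the sign of $x_{v_a}$ then lowers $q$ by at least $6\omega$, and so $q(x)\ge6\omega$. Thus Lemma 3.2 applies to $\mathcal P$.

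Let $q'$ be the resulting form. Its $13d+1$ nodes are $o$, the nodes of $W$, and $d$ others. Among the vectors $p$ satisfying the substituted equations, let $p^*$ be the one in $\mathcal P$, or an arbitrary one if none is in $\mathcal P$. Apply Lemma 3.1 to $f:=q(p^*,\cdot)$ and write
$$q'=(q'-f')+f'.$$
The first summand is nonnegative: at $p^*$ because $f'\le f$, and at every other $p$ because $q'\ge6\omega\ge f'$ there. It has no quadratic term inside $W$. After the $d$ other nodes are merged into $o$, all its quadratic terms contain $o$, so its rank is at most $d$.

The second summand is nonnegative and becomes constant when $W$ is merged into $o$, so its rank is at most $12d$. Hence $\rho(q')\le12d$, and Lemma 2.1 concludes the proof. □

The next result shows that ladders can always be found. Its proof is given in section 5.

PROPOSITION 3.4. *There is an absolute constant $C$ with the following property. For every $L\ge1$, every form, and every set $R$ of at least $2^{CL}$ of its nodes, one can force a ladder of order $L$ using only the nodes of $R$.*

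The exponential dependence on $L$ is necessary. Indeed, let $Q\equiv1$ and let the adversary always choose the sign $+1$. By (3.1), each $u_a$ must then contain more original nodes than all later $u_b$ together.

## 4. The index of a graph

**4.1. Upper bound for the $N$-index.** We begin with complete graphs.

THEOREM 4.1. *If $d\ge1$ is an integer and $n\ge2^{12Cd}+1$, then $\eta_N(K_n)\le n-d$.*

*Proof.* Let $q$ be a nonnegative form on $n$ nodes. Reserve one node as $o$, and force a ladder of order $12d$ from the others. Proposition 3.3 and Lemma 2.1 give $\rho(q)\le n-d$. □

The index is not known to be monotone under deletion of edges (see [6, section 4.1]), so general graphs need a further argument. We use the theorem of Duchet and Meyniel [3]: a graph with $\ell$ nodes and stability number $\alpha$ has a complete minor on at least $\ell/(2\alpha-1)$ nodes.

LEMMA 4.2. *Every connected graph $G$ on $n$ nodes can be contracted to a graph on $\Omega(n^{1/10})$ nodes that is complete or has no $K_5$-minor.*

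*Proof.* We may assume that $n$ is large and that $G$ is not a path or a circuit. Let $\ell$ be the largest number of leaves of a spanning tree.

Suppose first that $\ell>n^{1/5}$. Contract the inner nodes of such a tree to a single node, which is then adjacent to all $\ell$ leaves. By [3], the subgraph induced by the leaves has a complete minor or a stable set on at least $\sqrt{\ell/2}$ nodes. In the first case $G$, being connected, contracts onto that complete graph. In the second case, contracting the remaining leaves into the central node gives a star.

Suppose now that $\ell\le n^{1/5}$. Every forest extends to a spanning tree, so all degrees are at most $\ell$. Nodes of degree at least $3$ at pairwise distance at least $3$ have disjoint stars. A tree has more leaves than nodes of degree at least $3$, so such a family has at most $\ell$ members. Hence at most $\ell(\ell^2+1)$ nodes of $G$ have degree at least $3$.

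Deleting these nodes leaves $O(\ell^4)$ paths, one of which has $\Omega(n^{1/5})$ nodes. Contracting all edges disjoint from that path gives a path or a circuit. □

THEOREM 4.3. *There is an absolute constant $c>0$ such that $\eta_N(G)\le n-c\log_2n$ for every graph $G$ on $n$ nodes.*

*Proof.* Let $G$ be connected, and let $G'$ be the graph on $m$ nodes given by Lemma 4.2. By (F2), $\eta_N(G)\le n-m+\eta_N(G')$. By (F1) or Theorem 4.1, $m-\eta_N(G')=\Omega(\log m)=\Omega(\log n)$ for large $n$. The remaining values of $n$ are covered by decreasing $c$, since $\eta_N(G)\le\max(0,n-4)$.

For $c\le1$, the bound is nondecreasing in the integer $n$. It therefore extends to disconnected graphs by (F2). □

**4.2. The $N'$-index of the complete graph.** The upper bound below holds because a triangle vector fixes two independent edges at once. For the lower bound we perturb a point in the relative interior of a facet. Au and Tunçel [1] use a device of this kind for stable set polytopes.

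THEOREM 4.4. *For $n\ge3$, $\eta_{N'}(K_n)=\eta_{N'_+}(K_n)=\lceil n/2\rceil-2$.*

*Proof.* The cases $n=3,4$ follow from (F1), so let $n\ge5$. Let $\xi_{\sigma\tau}$ denote the vectors (2.1) for $(u,v,w)=(1,2,3)$.

For the upper bound, put $k:=\eta_{N'}(K_{n-2})$ and let $Y\in M'((N')^k(K_n))$. By (F5), the vector $y:=Y\xi_{\sigma\tau}$ satisfies $y_{12}=\sigma y_0$ and $y_{13}=\tau y_0$. Two applications of (F3) show that $y\in\widetilde{\mathrm{CUT}}(K_n)$. These four vectors $y$ sum to $4Ye_0$. Hence $\eta_{N'}(K_n)\le k+1$, and the upper bound follows by induction.

For the lower bound, let $\nu:=N'_+$. By (F2) it suffices to treat odd $n$. The form $q_n:=(\sum_ix_i)^2-1$ then defines a facet of $\mathrm{CUT}(K_n)$ (see [6, section 5.1]). We show by induction that its inequality is violated on $\nu^{(n-5)/2}(K_n)$. For $n=5$, take the point with all coordinates $-1/3$.

Let $n\ge7$ and $k:=(n-7)/2$. Put $\hat x:=(1,(x_ix_j)_{i<j})$, and let $a$ be the vector with $a^T\hat x=q_n(x)$ for all $x$. Let $Y_s$ be the average of $\hat x\hat x^T$ over the $x$ with $|\sum_ix_i|=s$. For small $\theta>0$, set
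$$Y:=Y_1+\theta\Bigl(\frac{Y_n}{n^2-1}-\frac{Y_3}{4}\Bigr).$$
This matrix has a constant positive diagonal, and $a^TYe_0=-\theta<0$. It remains to show that $Y\in M'_+(\nu^k(K_n))$.

By the facet property, the kernel of $Y_1\succeq0$ is spanned by $a$. Since $a^TYa=\theta(n^2-17)>0$, we have $Y\succeq0$ for small $\theta$.

By symmetry, we only need to examine $Y\xi_{1,-1}$ and $Y\xi_{1,1}$. Note that $\xi_{\sigma\tau}^T\hat x$ equals $4$ if $x_2=\sigma x_1$ and $x_3=\tau x_1$, and equals $0$ otherwise.

The vector $Y\xi_{1,-1}$ is thus the extension, as in (F3), of its restriction to $K_n-\{2,3\}$. At $\theta=0$ this restriction is a positive multiple of $(1,\bar y)$, where $\bar y$ is the barycenter of the vertices of the facet defined by $q_{n-2}$. The convex set $\nu^k(K_{n-2})$ contains the cut polytope and, by induction, a point strictly beyond that facet. So $\bar y$ lies in its interior, and the required membership holds for small $\theta$.

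For $Y\xi_{1,1}$, let $z(s)$ be the average of $\hat x$ over the $x$ with $x_1=x_2=x_3=1$ and $\sum_ix_i=s$. Its coordinates are polynomials of degree at most two in $s$, and the values $s=-1,1,3$ occur because $n\ge7$. Interpolation gives
$$Y\xi_{1,1}=\alpha_{-1}z(-1)+\alpha_1z(1)+\alpha_3z(3),$$
where the coefficients are affine in $\theta$ and $\alpha_{\pm1}>0$ at $\theta=0$. Multiplying by $a^T$ yields $8\alpha_3=4\theta(1-2\pi)$, where
$$\pi=\frac14\Bigl(1+\frac{3(9-n)}{n(n-1)}\Bigr)\le\frac27$$
is the proportion of the $x$ with $|\sum_ix_i|=3$ that satisfy $x_1=x_2=x_3$. Hence $\alpha_3>0$, and $Y\xi_{1,1}\in\widetilde{\mathrm{CUT}}(K_n)$ for small $\theta$. □

## 5. Proof of Proposition 3.4

We distinguish two situations. If $Q$ has many large $3\times3$ minors, then many rows can be made to grow geometrically, and this gives a ladder directly (section 5.1). Otherwise many nodes fall into groups with nearly equal rows (section 5.2). Merging within such a group either doubles a row or nearly cancels it. A run of doublings followed by a cancellation then yields $r$ pairs of a ladder while reducing the supply of nodes by a factor $2^{O(r)}$ (section 5.3).

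For a set $R$ of nodes, let $\|R\|$ be the largest $|Q(u,v)|$ over distinct $u,v\in R$. Fix $L\ge1$; every ladder below has order $L$. Put
$$\kappa:=2^{30},\qquad\varepsilon:=\kappa^{-6L},\qquad\delta:=\varepsilon^6,\qquad g:=8^{4L}.$$
Then $5L^2\varepsilon\le1$ and $12\delta g^2\le\varepsilon^5$. Define the integer $T$ by $2^{T/12}=32\delta^{-3}$, so that $1000L\le T=O(L)$, and put
$$P_t:=6L\cdot32^{T-t},\qquad D:=7LP_0(2\cdot3^T)^9,\qquad\Delta:=128Dg^2,\qquad n_0:=\delta^{-7}\Delta.$$
Note that $n_0=2^{O(L)}$. In Lemmas 5.1, 5.2, and 5.4, $R$ is a set of nodes with $|R|\ge n_0$ and $\|R\|=1$.

For disjoint $J,I\subseteq R$, let $Q_{J,I}:=(Q(v,u))_{v\in J,u\in I}$. A set $J\subseteq R$ of size $j\in\{1,2,3\}$ is *rich* if there are $4^{3-j}D$ pairwise disjoint $j$-sets $I\subseteq R\setminus J$ with $|\det Q_{J,I}|\ge\delta^j$. The empty set is also called rich, and an empty determinant equals $1$.

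**5.1. Many rich triples.** The determinant step in the next proof is the familiar reason why the Fano matroid is not regular. The selection of record times is an instance of Pliss's lemma [10]. Both are proved directly.

LEMMA 5.1. *If $R$ contains $L$ disjoint rich triples $J_1,\dots,J_L$, then a ladder can be forced.*

*Proof.* Let $J^*:=\bigcup_iJ_i$, and let $W$ consist of $L$ other nodes of $R$. By the choice of $D$, we can greedily select for each $i$ a family of $P_0(2\cdot3^T)^9$ triples $I$ with $|\det Q_{J_i,I}|\ge\delta^3$, so that all selected triples are disjoint from each other and from $J^*\cup W$.

By the pigeonhole principle, for each $i$ some $P_0$ of the matrices $Q_{J_i,I}$ agree entrywise to within $3^{-T}$. Keep these triples, and let $B_i$ be one of their matrices. Label the three nodes of each kept triple by the unit vectors of $\mathbf Z^3$, in column order, and extend labels linearly to signed sums. If $u$ has label $z$ and is a signed sum of at most $3^T$ nodes kept for $i$, then
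$$\|Q_{J_i,\{u\}}-B_iz\|_\infty\le1.\tag{5.1}$$

At each time $t=0,\dots,T$ we shall have, for each $i$, three sets of $P_t$ *active* nodes. The nodes of the $k$th set have a common label $z_k$, and $|\det(z_1,z_2,z_3)|\ge2^t$. For $v\in J^*$, let $m_v(t)$ be the maximum of $|Q(v,u)|$ over all nodes $u$ active at time $t$, for all $i$. Set aside one maximizer for each $v$, and never use it again. This removes at most $3L\le P_t/2$ nodes.

To pass to time $t+1$, fix $i$. For each nonempty $S\subseteq\{1,2,3\}$, form $P_t/8$ nodes, each by merging one node from every set indexed by $S$. At least $P_t/32=P_{t+1}$ of them receive the same label $z_S=\sum_{k\in S}\pm z_k$.

Three of these seven labels have determinant $\pm2\det(z_1,z_2,z_3)$. To see this, change the signs of the $z_k$ so that $z_{123}=z_1+z_2+z_3$. If $z_{kl}=\pm(z_k-z_l)$ for some $k,l$, take $z_{kl}$, $z_{123}$, and the remaining $z_m$. Otherwise take $z_{12},z_{13},z_{23}$. For each of the three chosen labels, declare $P_{t+1}$ nodes with that label active.

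Each new active node is a signed sum of at most three old ones, so $m_v(t+1)\le3m_v(t)$. Also $m_v(0)\le1$.

At time $T$, Hadamard's inequality gives for each $i$ an active label $z$ with $\|z\|_2\ge2^{T/3}$. The singular values of $B_i$ are at most $3$, so the least one is at least $\delta^3/9$. By (5.1), some $v_i\in J_i$ satisfies
$$m_{v_i}(T)\ge\frac{\delta^3\,2^{T/3}}{16}-1\ge2^{T/4}.$$

Call $t$ a *record* for $v$ if $2^{-t/8}m_v(t)$ exceeds both $1$ and all earlier values $2^{-s/8}m_v(s)$. For $v=v_i$, the running maximum of these numbers and $1$ rises from $1$ to at least $2^{T/8}$. It rises only at records, and each time by a factor at most $3$. Hence $v_i$ has more than $T/13>64L$ records.

We can therefore choose greedily a record $t_i\ge32L$ for each $v_i$, with any two chosen times at least $16$ apart. Renumber so that $t_1>\dots>t_L$, and let $u_a$ be the node set aside for $v_a$ at time $t_a$. Then $|Q(v_a,u_a)|>2^{4L}$ and, for $b>a$,
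$$|Q(v_a,u_b)|\le m_{v_a}(t_b)\le4^{a-b}|Q(v_a,u_a)|.$$
These terms contribute at most $\frac13|Q(v_a,u_a)|$ to the right side of (3.1). The other terms involve only original nodes of $R$ and total at most $2L+\frac32L^2\le\frac23\cdot2^{4L}$. Thus (3.1) holds. □

**5.2. Few rich triples.** Here we express most rows approximately in terms of at most two rows, in the spirit of low-rank approximation by large minors [5].

LEMMA 5.2. *Suppose that $R$ does not contain $L$ disjoint rich triples. Then at least half of $R$ can be partitioned into groups of size $g$, and there is a graph on the groups with degrees at most $128Dg$, such that the following holds. If the groups $A,B$ are equal or nonadjacent, then any two of the numbers $Q(u,v)$ with $u\in A$, $v\in B$, $u\ne v$ differ by at most $12\delta$.*

*Proof.* Remove from $R$ a maximal family of disjoint rich triples. Let $J$ be a largest rich subset of what remains, so that $j:=|J|\le2$. Let $R_1$ be the set left after also removing $J$.

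Let $v\in R_1$. Take a maximal family of disjoint $(j+1)$-sets $I'\subseteq R\setminus(J+v)$ with $|\det Q_{J+v,I'}|\ge\delta^{j+1}$, and let $X_v$ be its union. As $J+v$ is not rich, $|X_v|\le(j+1)(4^{2-j}D-1)$. As $J$ is rich, there is a $j$-set $I_v\subseteq R\setminus J$ that avoids $X_v+v$ and has $|\det Q_{J,I_v}|\ge\delta^j$. Moreover, $|X_v\cup I_v|\le16D$. Define a graph $\Gamma$ on $R_1$ by joining each $v$ to the nodes of $R_1\cap(X_v\cup I_v)$.

Partition $R_1$ into at most $4\delta^{-6}$ classes such that $|Q(z,u)-Q(z,u')|\le\delta^3$ whenever $z\in J$ and $u,u'$ lie in one class. Let $u,u'$ lie in one class, both distinct from $v$ and nonadjacent to $v$ in $\Gamma$. By the maximality of the family defining $X_v$, the determinants of $Q_{J+v,I_v+u}$ and $Q_{J+v,I_v+u'}$ are less than $\delta^{j+1}$ in absolute value. Expand both along the last column and subtract. All cofactors are at most $2$ in absolute value, so
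$$|Q(v,u)-Q(v,u')|\le\delta^{-j}\bigl(2\delta^{j+1}+4\delta^3\bigr)\le6\delta.\tag{5.2}$$

The graph $\Gamma$ has at most $16D|R|$ edges. Discard its nodes of degree more than $128D$; there are at most $|R|/4$ of them. From each class, extract stable sets of $\Gamma$ of size $g$ until fewer than $g(128D+1)\le\Delta$ nodes remain. These stable sets are the groups. They miss at most $|R|/4+3L+2+4\delta^{-6}\Delta\le|R|/2$ nodes.

Call two groups adjacent if an edge of $\Gamma$ joins them. The degree bound is clear, and the last assertion follows from at most two applications of (5.2). □

The next lemma disposes of the exceptional coefficients between adjacent groups. For $\beta>0$, call a set $S$ of nodes *$\beta$-thin* if each $z\in S$ has $|Q(z,z')|>\beta$ for at most $\Delta$ nodes $z'\in S$.

LEMMA 5.3. *A $\beta$-thin set $S$ contains a ladder, or a subset $S'$ with $|S'|\ge|S|-4L\Delta$ and $\|S'\|\le5L^2\beta$.*

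*Proof.* As long as possible, choose remaining nodes $u,v$ with $|Q(u,v)|>5L^2\beta$, and delete every node whose coefficient with $u$ or with $v$ exceeds $\beta$ in absolute value. Each step deletes at most $2\Delta$ nodes, including $u$ and $v$.

If the process stops after fewer than $2L$ steps, let $S'$ be what remains. Otherwise take $L$ of the chosen pairs, and form $W$ from one node of each of $L$ further pairs. The right side of (3.1) is then at most $(3L+\frac32L^2)\beta\le5L^2\beta$. □

**5.3. Assembling the ladder.**

LEMMA 5.4. *From $R$ one can force a ladder, or else the following: an integer $1\le r\le L$, a number $\mu>0$, distinct nodes $u_1,v_1,\dots,u_r,v_r$, and a set $R'$ of further nodes, such that*

- (i) *$|R'|\ge\kappa^{-r}|R|$, and each of these nodes is a signed sum of at most $\kappa^r$ nodes of $R$;*
- (ii) *$|Q(v_a,u_a)|\ge\mu+\sum_{a<b\le r}(|Q(v_a,u_b)|+|Q(v_a,v_b)|)$ for all $a$;*
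- (iii) *$\|R'\|\le\varepsilon\mu$, and $|Q(v_a,z)|\le\varepsilon\mu$ for all $a$ and all $z\in R'$.*

*Proof.* By Lemma 5.1, we may assume that we have the groups of Lemma 5.2. Choose $u^*,v^*\in R$ with $|Q(u^*,v^*)|=1$, and drop the groups containing them. At least $|R|/(4g)$ groups remain.

In each group, play as follows. At stage $s=0,1,\dots$ there are $g/8^s$ nodes, each a sum of $2^s$ original nodes with all signs positive. If $s=4L$, stop. Otherwise leave half of these nodes untouched and merge the others in pairs. If at least half of the merges receive the sign $+1$, go on to stage $s+1$ with $g/8^{s+1}$ of the resulting sums. If not, stop; we then have at least $g/8^{s+1}$ *balanced* nodes, meaning signed sums whose signs add up to zero.

The last stage is the *height* of the group. For each $s$ up to its height, the group retains a positive sum of $2^s$ original nodes. It also retains $g/2$ original nodes.

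Let $z$ be a balanced node, and let $z'$ be another current node from the same group or a nonadjacent group. Then $Q(z,z')$ is a signed sum of at most $g^2$ coefficients, with signs adding up to zero. Lemma 5.2 gives
$$|Q(z,z')|\le12\delta g^2\le\varepsilon^5.\tag{5.3}$$

Choose an integer $h$ such that at least half of the groups are *tall* (height at least $h$) and at least half are *short* (height at most $h$). If $h<4L$, let $S_0$ be the set of balanced nodes of the short groups. It has at least $8^{-h-2}|R|$ elements, each a signed sum of at most $2^{h+1}$ nodes, and it is $\varepsilon^5$-thin by (5.3).

Let $\gamma$ be the largest value of $|Q(u,v)|$ over distinct original nodes lying in equal or nonadjacent tall groups. Whenever Lemma 5.3 is applied below, we may assume that it does not give a ladder. The choice of $n_0$ ensures that the further nodes discarded below make up less than half of the set concerned.

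*Case 1: $h<4$ or $\gamma\le\varepsilon^3$.* If $h<4$, let $S:=S_0$. Otherwise let $S$ consist of the retained original nodes of the tall groups. Either way, $S$ is $\varepsilon^3$-thin and $|S|\ge2^{-15}|R|$. Lemma 5.3 gives $S'$ with $\|S'\|\le\varepsilon^2$. Take $r:=1$.

If $|Q(v^*,z)|\le\varepsilon$ for all $z\in S'$, take $(u_1,v_1):=(u^*,v^*)$, $\mu:=1$, and $R':=S'$. Otherwise choose $z\in S'$ with $|Q(v^*,z)|>\varepsilon$, and take $(u_1,v_1):=(v^*,z)$, $\mu:=\varepsilon$, and $R':=S'\setminus\{z\}$. In both cases (i)–(iii) hold.

*Case 2: $h\ge4$ and $\gamma>\varepsilon^3$.* Let $\gamma$ be attained between the tall groups $A$ and $B$, possibly equal. As $12\delta\le\gamma/6$, all original coefficients between $A$ and $B$ have the same sign and have absolute value in $[5\gamma/6,\gamma]$.

Put $r:=\lfloor h/4\rfloor$. Let $v_1,\dots,v_r$ be retained original nodes of $A$, and let $u_a$ be a retained positive sum of $k_a:=4^{2r+1-a}\le2^h$ nodes of $B$. Then
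$$|Q(v_a,u_a)|-\sum_{b>a}\bigl(|Q(v_a,u_b)|+|Q(v_a,v_b)|\bigr)\ge\gamma\Bigl(\frac56k_a-\frac13k_a-r\Bigr)\ge\gamma\,(2\cdot4^r-r).$$

If $h=4L$, then $r=L$. Let $W$ consist of $L$ further retained original nodes of $A$. Since $2\cdot4^L-L\ge L+\frac32L^2$, we have a ladder.

If $h<4L$, take $\mu:=\gamma$, so that (ii) holds. Remove from $S_0$ the at most $\Delta$ nodes that come from groups adjacent to $A$, and apply Lemma 5.3 to the rest. This gives $R'$ with $\|R'\|\le5L^2\varepsilon^5\le\varepsilon\mu$. The other part of (iii) follows from (5.3). Finally, $h\le4r+3$ gives $|R'|\ge\frac12\,8^{-h-2}|R|\ge\kappa^{-r}|R|$ and $2^{h+1}\le\kappa^r$, which is (i). □

*Proof of Proposition 3.4.* Choose $C$ so that $2^{CL}\ge\kappa^{2L}n_0$ for all $L\ge1$, and start with $R_0:=R$.

As long as fewer than $L$ pairs have been produced, apply Lemma 5.4 to the current set $R_{i-1}$. We obtain a ladder, or else $r_i$ new pairs, a number $\mu_i$, and a set $R_i$. The normalization $\|R_{i-1}\|=1$ is harmless: the conclusion is invariant under scaling $Q$ and $\mu$ together, and if $\|R_{i-1}\|=0$, then any $3L$ of its nodes form a ladder. Since $\sum_ir_i<2L$, every $R_i$ has at least $n_0$ nodes.

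If no ladder has appeared along the way, keep the first $L$ pairs in the order produced, and let $W$ be any $L$ nodes of the last set. Consider a pair $(u_a,v_a)$ produced at step $i$. By (ii), the terms of (3.1) coming from the same step leave a margin of at least $\mu_i$. By (i), the nodes of $W$ and of the pairs from later steps are signed sums of at most $\kappa^{2L}$ nodes of $R_i$, with disjoint supports. By (iii), the remaining terms of (3.1) therefore total at most
$$\Bigl(3L\kappa^{2L}+\frac32L^2\kappa^{4L}\Bigr)\varepsilon\mu_i\le\mu_i.$$
Hence (3.1) holds for every $a$. □
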